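\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\per}{per}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mc}{\mathcal}
\renewcommand{\epsilon}{\varepsilon}

\title{The earliest change of topology for reachable sets of Lipschitz differential inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm that tracks the boundary of a reachable set must be prepared for changes of topology.
We determine how early they can occur for differential inclusions that have convex and compact values,
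are $L$-Lipschitz in the state, and start from a convex and compact set.
In the Euclidean plane, the reachable set at time $T$ is contractible whenever $LT\le\pi/2$,
and it can have a hole for every larger value of $LT$. No smoothness or controllability is assumed.
The optimal constant is found for every norm on the plane, and it equals $\log 4$ for the maximum norm.
In higher dimensions, $\pi/2$ is still the optimal constant if the velocity sets are Euclidean balls centered at the origin,
whereas no positive constant exists for general velocity sets.
\end{abstract}

\section{Introduction}

We study the differential inclusion
\begin{equation}\label{odi}
x'(t)\in F(t,x(t)),\quad x(0)\in X_0,
\end{equation}
in $\R^d$. The set $X_0$ and the values of $F$ are nonempty, convex and compact, and $F$ is $L$-Lipschitz in the state variable.
The reachable sets
\[\mc R(t)=\{x(t): x(\cdot)\ \text{solves \eqref{odi}}\}\]
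are connected, but different parts of their boundaries may collide and enclose a hole.

This effect is a basic difficulty for numerical methods that store only the boundary of $\mc R(t)$.
The boundary Euler scheme of Rieger \cite{Rieger}, developed further in \cite{RW}, deals with it by carrying a layer of exterior grid points.
In \cite{Rieger}, the discrete reachable sets are proved to remain connected, and a hole is observed numerically in a planar system
that starts from a single point. The only quantity that restricts the step size in that analysis is $L$.
It is therefore natural to ask whether $L$ alone also determines a time before which no hole can form.

\medskip

Several results control the shape of reachable sets under additional hypotheses.
Convexity for short times can be derived from curvature bounds on the data and bounds on second derivatives of the dynamics, see e.g.\ \cite{Reissig}.
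The topology of small sub-Riemannian balls is studied in \cite{Baryshnikov} and \cite{RR} under structural conditions on smooth vector fields.
The times obtained in this way are not controlled by $L$.
Holes of parallel sets of general planar sets, which corresponds to $F$ being a constant disc, are counted in \cite{Guillaume}.

Two results are closer to ours. V\"ais\"al\"a \cite{Vaisala} proved that quasihyperbolic balls of radius less than $\pi/2$ are star-shaped.
Here $X_0$ is a point, and $F(x)$ is the centered Euclidean ball whose radius is the distance from $x$ to a closed set.
Karasev \cite{Karasev} proved that Minkowski sums of simple polygons have no holes if no boundary arc of a summand turns backwards by $\pi$ or more.
This concerns velocity sets that do not depend on the state. The condition on backward turning goes back to Kaplan's
close-to-convex domains \cite{Kaplan}, and its connection with exterior sectors to Pommerenke \cite{Pommerenke}.

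\medskip

The main result of the present paper answers the question for all planar inclusions of the form \eqref{odi}.
To a norm $|\cdot|$ on $\R^2$ with dual norm $|\cdot|_*$ we assign the number
\begin{equation}\label{ell}
\ell:=\int_0^\pi\frac{da}{|(\cos a,\sin a)|\;|(-\sin a,\cos a)|_*}.
\end{equation}
Theorem \ref{main} states that \emph{$\mc R(T)$ is contractible if $LT\le\ell/2$}, where $L$ is measured in this norm.
The condition reads $LT\le\pi/2$ for the Euclidean norm and $LT\le\log4$ for the maximum norm used in \cite{Rieger}.
If $LT<\ell/2$, then every boundary point is the vertex of an infinite exterior sector of explicit angle,
and the boundary lies on one closed curve of finite length.
The values of $F$ may be degenerate, and their dimension may vary.
The constant $\ell/2$ is optimal for every norm. This is already so for autonomous inclusions starting from a segment,
and for smooth time-dependent systems with one additive control starting from a point.
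The theorem can be regarded as a set-valued counterpart of Yorke's bound $2\pi/L$ for the periods of Lipschitz vector fields \cite{Yorke}.

For $d\ge3$ the answer is different. The constant $\pi/2$ remains valid and optimal in the Euclidean norm for isotropic fronts,
where $F(t,x)$ is a ball centered at the origin (Theorem \ref{isotropic}).
For general $F$, handles and cavities can appear while $LT$ is arbitrarily small.
If $X_0$ is a point and the values of $F$ have eccentricity at most $\kappa$ in the sense of Theorem \ref{eccentric},
then the critical value of $LT$ is of exact order $1/\kappa$ as $\kappa\to\infty$.

\medskip

The planar proof rests on two facts. Along a trajectory that stays on the boundary, the normal turns with speed at most $L$,
and as long as the boundary does not touch itself, these trajectories keep their cyclic order.
Together they produce exterior sectors, and the sectors in turn prevent the first self-contact.
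Section 2 collects the tools, and Section 3 carries out this argument and draws a consequence for boundary tracking.
Section 4 treats higher dimensions, and Section 5 contains the examples that prove optimality.

\section{Notation and analytical prerequisites}

We fix a norm $|\cdot|$ on $\R^d$ with closed unit ball $B$ and dual norm $|p|_*:=\max_{w\in B}p\cdot w$.
The Euclidean norm is $|\cdot|_2$, and $\dist_H$ is the Hausdorff distance induced by $|\cdot|$.
A \emph{hole} of a compact set is a bounded component of its complement.

Throughout, $X_0$ and the values of $F:[0,T]\times\R^d\rightrightarrows\R^d$ are nonempty, convex and compact.
We assume that $F$ is measurable in $t$, that $t\mapsto\max_{v\in F(t,0)}|v|$ is integrable, and that
\[\dist_H(F(t,x),F(t,\tilde x))\le L(t)|x-\tilde x|,\qquad \Lambda:=\int_0^TL(t)\,dt<\infty.\]
For constant $L$ we have $\Lambda=LT$. The Hamiltonian is $H(t,x,p):=\max_{v\in F(t,x)}p\cdot v$.

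The solutions of \eqref{odi} form a compact subset of $C([0,T],\R^d)$. We use Filippov's theorem in the following form
(see \cite[Chapter 10]{AF}). If $y$ is absolutely continuous and $x_0\in\R^d$, then there is a solution of $x'\in F(t,x)$ with $x(0)=x_0$ and
\begin{equation}\label{filippov}
\|x-y\|_\infty\le e^{\Lambda}\Big(|x_0-y(0)|+\int_0^T\dist(y'(t),F(t,y(t)))\,dt\Big).
\end{equation}
If $K$ is convex and compact, then $\mc R(T)+K$ is again a reachable set with the same $\Lambda$,
because we may append a unit time interval on which $F=K$.

\medskip

In the plane, holes are the only obstruction to contractibility.

\begin{lemma}\label{peano}
If $d=2$ and $\mc R(T)$ has no hole, then $\mc R(T)$ is contractible.
\end{lemma}
\begin{proof}
The solutions of \eqref{odi} are the fixed points of the map that sends $x\in C([0,T],\R^2)$ to the convex and compact set of all functions
$x_0+\int_0^{\cdot}v$ with $x_0\in X_0$ and $v(t)\in F(t,x(t))$. This map is a contraction for the norm $\sup_t e^{-2\int_0^tL}|x(t)|$.
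The fixed point set of a contraction with closed convex values in a Banach space is an absolute retract \cite{Ricceri}.
Hence the solution set is a locally connected continuum, and so is its continuous image $\mc R(T)$.
A locally connected continuum that does not separate the plane is an absolute retract \cite[Chapter V]{Borsuk} and thus contractible.
\end{proof}

We call the data \emph{smooth} if $H$ is of class $C^\infty$ on $\{p\ne0\}$ and $X_0=\{u_0\le0\}$
for some $u_0\in C^\infty(\R^d)$ with $\nabla u_0\neq0$ on $\{u_0=0\}$.
Since we aim at optimal constants, it matters that smoothing increases $\Lambda$ arbitrarily little.

\begin{lemma}\label{smoothing}
Let $d=2$. There are smooth data $(F_\delta,X_0^\delta)$ with $\Lambda_\delta\to\Lambda$ and $\dist_H(\mc R_\delta(T),\mc R(T))\to0$ as $\delta\to0$.
\end{lemma}
\begin{proof}
Approximate $X_0$ by convex bodies with smooth boundary. Extend $H$ and $L$ by zero outside $[0,T]$, let $O_a$ be the rotation by the angle $a$, and set
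\[H_\delta(t,x,p):=\int H(t-s,x-\xi,O_ap)\,k_\delta(s)k_\delta(\xi_1)k_\delta(\xi_2)k_\delta(a)\,ds\,d\xi\,da\]
with a standard mollifier $k_\delta$. This function is smooth for $p\ne0$, as one sees in polar coordinates.
It is convex and positively homogeneous in $p$, so it is the Hamiltonian of a map $F_\delta$.
Since $|O_ap|_*\le(1+C\delta)|p|_*$ for $|a|\le\delta$, we may take $L_\delta=(1+C\delta)\,k_\delta*L$.
For every compact $D\subset\R^2$, the map $t\mapsto H(t,\cdot,\cdot)$ is integrable with values in $C(D\times\{|p|_*=1\})$. Therefore
$\int_0^T\sup_{x\in D}\dist_H(F_\delta(t,x),F(t,x))\,dt\to0$.
All solutions stay in a common compact set, and \eqref{filippov} yields the claim.
\end{proof}

For smooth data and $\sigma\in\partial X_0$, the \emph{characteristic} $x(\cdot,\sigma)$ is defined by
\begin{equation}\label{hamilton}
x'=H_p(t,x,p),\quad p'=-H_x(t,x,p),\quad x(0)=\sigma,\quad p(0)=\nabla u_0(\sigma).
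\end{equation}
Because of
\begin{equation}\label{adjoint}
|p'|_*\le L(t)|p|_*,
\end{equation}
the covector $p(\cdot,\sigma)$ does not vanish, and the solution exists on $[0,T]$. The value function
\[u(t,y):=\min\{u_0(x(0)): x'\in F(\cdot,x)\ \text{on}\ [0,t],\ x(t)=y\}\]
is locally Lipschitz and nonincreasing along solutions, and $\mc R(t)=\{u(t,\cdot)\le0\}$.
We write $Z:=\{u=0\}$ and $Z_t:=\{u(t,\cdot)=0\}$, and for $(t,y)\in Z$ we set
\[N(t,y):=\{p(t,\sigma):\sigma\in\partial X_0,\ x(t,\sigma)=y\}.\]
Both $Z$ and the graph of $N$ are compact. The next statement is a standard consequence of the maximum principle (compare \cite[Chapter 7]{CS}).

\begin{proposition}\label{characteristics}
Let the data be smooth, and let $(t,y)\in Z$.
\begin{itemize}
\item[a)] Every solution of \eqref{odi} with $x(t)=y$ is a characteristic on $[0,t]$, and $x(s)\in Z_s$ for $s\le t$. In particular, $N(t,y)\ne\emptyset$.
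\item[b)] Every $p\in N(t,y)$ is the outer normal at $y$ of a Euclidean ball contained in $\mc R(t)$.
\item[c)] If $\nu\in\R^d$ satisfies $p\cdot\nu>0$ for all $p\in N(t,y)$, then there are $c>0$ and a neighborhood of $(t,y)$ in which
$\nabla_yu\cdot\nu\ge c$ wherever this gradient exists.
\end{itemize}
\end{proposition}
\begin{proof}
Every boundary point of $F(s,x)$ has the form $H_p(s,x,e)$ with $|e|_2=1$. Hence $F$ is parametrized by the smooth control system
\[g(s,x,a):=\mu H_p(s,x,e)+(1-\mu)H_p(s,x,\tilde e),\quad a=(\mu,e,\tilde e)\in[0,1]\times S^{d-1}\times S^{d-1}.\]
Let $x(\cdot)$ be a minimizer in the definition of $u$ at an arbitrary point $(\bar t,\bar y)$, and let $a(\cdot)$ be a measurable control that generates it.
Let $w$ be the composition of $u_0$ with the backward flow of this control from time $\bar t$ to time $0$.
Then $w$ is smooth, $w\ge u(\bar t,\cdot)$ with equality at $\bar y$, and $\nabla w(\bar y)=p(\bar t)$, where
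$p'=-g_x^Tp$ and $p(0)=\nabla u_0(x(0))$.
By Pontryagin's maximum principle, $p\cdot x'=H(s,x,p)$ almost everywhere.
Thus the nonnegative function $(\xi,q)\mapsto H(s,\xi,q)-q\cdot g(s,\xi,a(s))$ vanishes at $(x(s),p(s))$.
If $p(0)\ne0$, then its gradient vanishes there as well, so $(x,p)$ solves the differential equations in \eqref{hamilton}.

A solution as in a) satisfies $0=u(t,y)\le u(s,x(s))\le u_0(x(0))\le0$. It is therefore a minimizer that starts on $\partial X_0$, which proves a).
For $p\in N(t,y)$, apply the above to the corresponding characteristic. Then b) follows from $\{w\le0\}\subset\mc R(t)$.

Finally, let $(t_k,y_k)\to(t,y)$ be points at which $\nabla_yu$ exists. This gradient equals $p_k(t_k)$ for a minimizer $x_k$ with adjoint $p_k$.
Along a subsequence, $x_k(0)$ converges to a point of $\partial X_0$, and continuous dependence on initial values shows that $p_k(t_k)$
converges to an element of $N(t,y)$. This implies c).
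\end{proof}

As in the critical point theory of distance functions \cite{GS}, we call $(t,y)\in Z$ \emph{regular} if a vector $\nu$ as in c) exists.
The regular points form a relatively open subset of $Z$ that contains $\{0\}\times Z_0$.

\medskip

In the plane, we need a notion of angle that is adapted to the norm. Let $J$ be the counterclockwise rotation by a right angle,
and let $\arg$ denote a multivalued primitive of the closed form
\begin{equation}\label{form}
\frac{Jz\cdot dz}{|z|\,|Jz|_*}\qquad\text{on}\ \R^2\setminus\{0\}.
\end{equation}
It is a $C^1$ function of the polar angle with positive derivative. It is defined modulo $2\ell$, with $\ell$ as in \eqref{ell},
and $\arg(-z)=\arg z+\ell$. The number $2\ell$ is the quotient girth of the normed plane in the sense of \cite{Faifman}.
We have $\ell=\pi$ for the Euclidean norm and $\ell=4\int_0^1(1+s)^{-1}ds=2\log4$ for the maximum norm.
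A \emph{sector of angle $a$ at $y$} is an open set of the form $\{y+z: z\neq0,\ \arg z\in(\theta,\theta+a)\}$.

The point of this definition is that it measures the rotation of vectors and of covectors at the same time.

\begin{lemma}\label{angle}
\begin{itemize}
\item[a)] Every absolutely continuous curve $z$ in $\R^2\setminus\{0\}$ satisfies
\[|(\arg z)'|\le|z'|/|z|\quad\text{and}\quad|(\arg Jz)'|\le|z'|_*/|z|_*.\]
\item[b)] For every $\eta\in(0,1)$ there is a smooth map $A:\R^2\setminus\{0\}\to\R^{2\times2}$ with $A(rz)=A(z)$ for $r>0$ and operator norm $\|A\|\le1$
such that all solutions of $z'=A(z)z$ satisfy $(\arg z)'\ge1-\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{form}, the two derivatives in a) equal $Jz\cdot z'$ divided by $|z||Jz|_*$ and by $|Jz||z|_*$, respectively.
Both estimates follow from the definition of the dual norm.

Given $z\ne0$, choose $w$ and $q$ with $|w|=|q|_*=1$, $Jz\cdot w=|Jz|_*$ and $q\cdot z=|z|$.
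The matrix $A=wq^T$ has norm one, and $Jz\cdot Az=|z||Jz|_*$. It achieves the angular speed $1-\eta$ in all nearby directions,
and a partition of unity on the circle proves b).
\end{proof}

\section{The boundary of a planar reachable set}

In this section $d=2$. The tangent of a convex curve turns monotonically. We will show that the tangent of $\partial\mc R(t)$
stays close to a monotone function, which is a version of Kaplan's condition.

\begin{definition}\label{defect}
Let $M$ be a closed Jordan domain with a positively oriented, $1$-periodic Lipschitz parametrization $\gamma$ of its boundary.
We say that $M$ has defect at most $\lambda$ if there are covectors $p(s)\neq0$ and a nondecreasing function $\psi:\R\to\R$
with $\psi(s+1)=\psi(s)+2\ell$ such that
\begin{itemize}
\item[i)] for every $s$, the covector $p(s)$ is the outer normal at $\gamma(s)$ of a Euclidean disc contained in $M$,
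and $\gamma'(s)$ is a nonnegative multiple of $Jp(s)$ for almost every $s$;
\item[ii)] for every $s$, we have $\arg Jp(s)\in[\psi(s)-\lambda,\psi(s)+\lambda]$ modulo $2\ell$.
\end{itemize}
\end{definition}

The following proposition turns this information on tangents into information on the complement.
For the Euclidean angle, statements of type a) are known from \cite{Pommerenke} and \cite{Karasev}.
We write $\per(\co M)$ for the Euclidean perimeter of the convex hull, where a segment is counted twice.

\begin{proposition}\label{sectors}
Let $M$ have defect at most $\lambda<\ell/2$.
\begin{itemize}
\item[a)] At every point that is not interior to $M$, there is a sector of angle $\ell-2\lambda$ that is disjoint from $M$.
\item[b)] The Euclidean length of $\partial M$ is at most $C\per(\co M)$, where $C$ depends only on $\lambda$ and the norm.
For the Euclidean norm, $C=1/\cos\lambda$.
\end{itemize}
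\end{proposition}
\begin{proof}
a) It suffices to consider $y\notin M$, since boundary points can be treated by passing to a limit of sectors.
The function $\arg(\cdot-y)$ has a continuous branch on the topological disc $M$.
It has no critical points, so it attains its minimum and its maximum at boundary points $\gamma(s_-)$ and $\gamma(s_+)$. Set
\[\alpha(s):=\arg(\gamma(s)-y),\qquad\beta(s):=\psi(s)-\alpha(s).\]
Then $\alpha$ is Lipschitz and $1$-periodic, and $\beta(s+1)=\beta(s)+2\ell$.

The gradient of $\arg(\cdot-y)$ at $\gamma(s)$ is a positive multiple of $J(\gamma(s)-y)$.
The points $\gamma(s_\pm)$ are also extremal on the discs from i). Hence $Jp(s_-)$ is a positive multiple of $\gamma(s_-)-y$,
and $Jp(s_+)$ is a negative multiple of $\gamma(s_+)-y$. By ii), we can shift $s_-$ and $s_+$ by integers so that
\begin{equation}\label{levels}
\beta(s_-)\in[-\lambda,\lambda]\quad\text{and}\quad\beta(s_+)\in[-\ell-\lambda,-\ell+\lambda].
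\end{equation}
These two intervals are separated by $I:=(-\ell+\lambda,-\lambda)$, which is nonempty because $\lambda<\ell/2$.

We claim that $s_+<s_-$. Otherwise, define
\[s_2:=\inf\{s\ge s_-:\beta(s)\le-\ell+\lambda\},\qquad s_1:=\sup\{s\in[s_-,s_2]:\beta(s)\ge-\lambda\}.\]
As $\beta(s-)\le\beta(s)\le\beta(s+)$ for all $s$, we have $\beta(s_2)\le-\ell+\lambda$ and $\beta(s_1)\ge-\lambda$.
Thus $s_1<s_2$, and $\beta(s)\in I$ for all $s\in(s_1,s_2)$.
For these $s$, condition ii) gives $\arg Jp(s)-\alpha(s)\in(-\ell,0)$ modulo $2\ell$, and so $\alpha'\le0$ almost everywhere by i).
Consequently $\beta$ is nondecreasing on $[s_1,s_2]$, which is a contradiction.

It follows that $\psi(s_+)\le\psi(s_-)$, and \eqref{levels} yields
\[\alpha(s_+)-\alpha(s_-)\le\beta(s_-)-\beta(s_+)\le\ell+2\lambda.\]
The remaining directions contain a sector of angle $\ell-2\lambda$.

b) Let the norm be Euclidean, let $e(a):=(\cos a,\sin a)$, and let $s(\cdot)$ be a generalized inverse of $\psi$.
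Integration by parts and Cauchy's formula for the perimeter give
\begin{align*}
\cos\lambda\int_0^1|\gamma'|_2\,ds&\le\int_0^1\gamma'\cdot e(\psi)\,ds=-\int_0^{2\pi}\gamma(s(a))\cdot e'(a)\,da\\
&\le\int_0^{2\pi}\max_{x\in M}\big(-x\cdot e'(a)\big)\,da=\per(\co M).
\end{align*}
For another norm, the cones $\{\arg z\in[\theta-\lambda,\theta+\lambda]\}$ have Euclidean opening at most $2\tilde\lambda<\pi$, uniformly in $\theta$,
and their Euclidean bisectors turn monotonically with $\theta$. The same computation applies to these bisectors with $\tilde\lambda$ in place of $\lambda$.
\end{proof}

The dimension enters the dynamics through the next proposition, in which the characteristics are confined to a cylinder.

\begin{proposition}\label{order}
Let the data be smooth, and assume that all points $(s,y)\in Z$ with $s\le t$ are regular.
Then $\mc R(t)$ is a closed Jordan domain with boundary $Z_t$ and defect at most $\Lambda$.
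\end{proposition}
\begin{proof}
\emph{The cylinder.} By Proposition \ref{characteristics}c), each $Z_s$ with $s\le t$ is locally a Lipschitz graph,
with $u(s,\cdot)<0$ on one side and $u(s,\cdot)>0$ on the other. In particular, $Z_s=\partial\mc R(s)$.

Fix $s_0\in[0,t]$. A partition of unity provides $c>0$, a smooth vector field $\nu$ and a neighborhood $U$ of $Z_{s_0}$ such that
$\nabla_yu(s,\cdot)\cdot\nu\ge c$ almost everywhere in $U$ for all $s$ near $s_0$.
Then $u(s,\cdot)$ grows at least at rate $c$ along the flow lines of $\nu$ in $U$.
As $Z$ is compact, $Z_s$ lies in an arbitrarily small neighborhood of $Z_{s_0}$ if $s$ is close to $s_0$.
Following the flow from a point of $Z_{s_0}$ for the unique short positive or negative time at which $u(s,\cdot)$ vanishes
therefore defines a homeomorphism $Z_{s_0}\to Z_s$ that depends continuously on $s$.
Finitely many such families combine to a time-preserving homeomorphism
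\begin{equation}\label{cylinder}
[0,t]\times\partial X_0\to\{(s,y)\in Z:s\le t\}
\end{equation}
that is the identity at time $0$. Thus $\mc R(t)$ is a Lipschitz Jordan domain.
Being an isotopy of Jordan curves, \eqref{cylinder} preserves their orientation.

\emph{The monotone function.} Let $\gamma$ be a positively oriented $1$-periodic parametrization of $Z_t$ with constant speed.
For every $r\in\R/\Z$, choose $\sigma(r)\in\partial X_0$ with $x(t,\sigma(r))=\gamma(r)$, and set $p(r):=p(t,\sigma(r))$.
Proposition \ref{characteristics}b) provides the discs required in Definition \ref{defect}.
Wherever the Lipschitz boundary has a tangent, it agrees with the tangent of this disc, so i) holds.

The chosen characteristics lie on the cylinder \eqref{cylinder} by Proposition \ref{characteristics}a), and they are pairwise disjoint.
Indeed, suppose that those from $\sigma(r)$ and $\sigma(\tilde r)$ meet at time $s$.
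Following the first until time $s$ and the second afterwards gives a solution from $\sigma(r)$ to $\gamma(\tilde r)\in Z_t$.
By Proposition \ref{characteristics}a), this solution is the characteristic $x(\cdot,\sigma(r))$, and hence $\gamma(\tilde r)=\gamma(r)$.

On the universal cover $[0,t]\times\R$ of the cylinder, the characteristics are thus disjoint graphs of continuous functions of time.
Their order at time $0$ is the same as at time $t$, so $\sigma$ lifts to an increasing map of degree one.
Let $\psi(r)$ be the value at this lift of a continuous branch of $\arg J\nabla u_0$ on the universal cover of $\partial X_0$.
Since $X_0$ is convex, $\psi$ is nondecreasing, and $\psi(r+1)=\psi(r)+2\ell$.
By \eqref{adjoint} and Lemma \ref{angle}a), $\arg Jp$ changes by at most $\Lambda$ along every characteristic, which proves ii).
\end{proof}

The exterior sectors now allow us to remove the regularity hypothesis.

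\begin{proposition}\label{no:contact}
If the data are smooth and $\Lambda<\ell/2$, then all points of $Z$ are regular.
\end{proposition}
\begin{proof}
Otherwise there is a nonregular point $(t^*,y)\in Z$ with minimal $t^*$, and $t^*>0$.
Choose a characteristic with $x(t^*,\sigma)=y$. For $t<t^*$, Propositions \ref{characteristics}a) and \ref{order} show that $x(t,\sigma)\in\partial\mc R(t)$,
and by Proposition \ref{sectors} there is a sector of angle $\ell-2\Lambda$ at this point that misses $\mc R(t)$.
Along a sequence $t\nearrow t^*$, these sectors converge to a sector $S$ of the same angle at $y$.
Since $S$ is open and $\mc R(\cdot)$ is continuous, $S$ misses $\mc R(t^*)$.

Let $p\in N(t^*,y)$. By Proposition \ref{characteristics}b), every ray from $y$ in a direction $\nu$ with $p\cdot\nu<0$ enters $\mc R(t^*)$.
Hence $p\cdot\nu\ge0$ for all $\nu\in S-y$, and the inequality is strict because $S$ is open.
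So $(t^*,y)$ is regular, which is a contradiction.
\end{proof}

None of the resulting bounds involves higher derivatives of the data, and this leads to the main result.

\begin{theorem}\label{main}
Let $d=2$, let $|\cdot|$ be any norm, and let $F$ and $X_0$ satisfy the standing assumptions of Section 2.
\begin{itemize}
\item[a)] If $\Lambda\le\ell/2$, then $\mc R(T)$ has no hole and is contractible.
\item[b)] If $\Lambda<\ell/2$, then at every point that is not interior to $\mc R(T)$ there is a sector of angle $\ell-2\Lambda$ that is disjoint from $\mc R(T)$.
\item[c)] If $\Lambda<\ell/2$, then $\partial\mc R(T)$ is contained in a closed rectifiable curve in $\mc R(T)$.
For the Euclidean norm, its length is at most $\per(\co\mc R(T))/\cos\Lambda$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\Lambda<\ell/2$, and take the approximations from Lemma \ref{smoothing}.
By Propositions \ref{order} and \ref{no:contact}, the set $\mc R_\delta(T)$ has defect at most $\Lambda_\delta<\ell/2$ for small $\delta$.

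If $y\notin\mc R(T)$, then $y\notin\mc R_\delta(T)$ for small $\delta$. A limit of the sectors from Proposition \ref{sectors}a)
has angle $\ell-2\Lambda$ and misses $\mc R(T)$. A second passage to the limit covers $y\in\partial\mc R(T)$, and b) is proved.

By Proposition \ref{sectors}b) and the Arzel\`a--Ascoli theorem, constant speed parametrizations of $\partial\mc R_\delta(T)$
converge along a subsequence to a closed curve in $\mc R(T)$ that satisfies the asserted bound.
Every disc around a point of $\partial\mc R(T)$ meets both $\mc R_\delta(T)$ and its complement for small $\delta$.
Hence that point lies on the limit curve, which proves c).

By b), there is no hole if $\Lambda<\ell/2$. Let $\Lambda=\ell/2$, suppose that $y$ lies in a hole, and set $\epsilon:=\dist(y,\mc R(T))/3$.
Replace $F$ by $\{0\}$ on a short interval on which $L$ has positive integral.
If the interval is short enough, then by \eqref{filippov} the new reachable set $\tilde{\mc R}$ satisfies $\dist_H(\tilde{\mc R},\mc R(T))\le\epsilon$.
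The set $\tilde{\mc R}+\epsilon B$ contains $\mc R(T)$ but not $y$, so it has a hole.
But it is a reachable set for which the integral of the Lipschitz constant is less than $\ell/2$, and this is impossible.
Lemma \ref{peano} completes the proof of a).
\end{proof}

\begin{remark}
By the relaxation theorem \cite[Chapter 10]{AF}, Theorem \ref{main} also holds for the closure of the reachable set
if the values of $F$ are compact but not convex.
\end{remark}

For a compact set $A\subset\R^2$, let $\hat A$ be the union of $A$ and its holes.
One may think of $A$ as the union of the grid cells computed by a numerical scheme.

\begin{corollary}\label{filling}
In the setting of Theorem \ref{main}, let $\Lambda\le\ell/2$, and let $A$ be compact with $\dist_H(A,\mc R(T))\le\epsilon$. Then $\dist_H(\hat A,\mc R(T))\le\epsilon$.
If in addition the norm is Euclidean, $\Lambda<\pi/2$ and $\mc R(T)\subset A$, then
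\[\dist_H(\partial\hat A,\partial\mc R(T))\le\epsilon/\cos\Lambda.\]
\end{corollary}
\begin{proof}
The set $\mc R(T)+\epsilon B$ contains $A$ and has no hole, so it contains $\hat A$. This proves the first claim.

Under the additional assumptions, a point of $\partial\hat A$ is not interior to $\mc R(T)$, and so it is $\epsilon$-close to $\partial\mc R(T)$.
Conversely, let $y\in\partial\mc R(T)\subset\hat A$. The point at distance $r$ from $y$ on the axis of the exterior sector
has distance at least $r\cos\Lambda$ from $\mc R(T)$. Hence the axis meets $\partial\hat A$ at some $r\le\epsilon/\cos\Lambda$.
\end{proof}

The corollary does not say that the sets computed on a grid have no holes. It says that up to the critical time such holes carry no information.
A boundary tracking method may discard all inner boundary components after every step without increasing its Hausdorff error at that step.

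\section{Higher dimensions}

For $d\ge3$, the characteristics have no cyclic order, and Section \ref{failure} shows that Theorem \ref{main} becomes false.
In this section we prove positive results for two classes of right-hand sides.

\subsection{Isotropic speeds}

Fronts that move in the normal direction with a nonnegative speed obey the planar constant in every dimension.
The following theorem extends the star-shapedness result of \cite{Vaisala} to convex initial sets and time-dependent speeds.

\begin{theorem}\label{isotropic}
Let the norm on $\R^d$ be Euclidean, let $F(t,x)=c(t,x)B$ with $c\ge0$, and let $\Pi$ be the nearest point projection onto $X_0$.
If $\Lambda\le\pi/2$, then $\mc R(T)$ contains the segment from $y$ to $\Pi(y)$ for every $y\in\mc R(T)$. In particular, $\mc R(T)$ is contractible.
\end{theorem}
\begin{proof}
The assertion on segments is stable under Hausdorff convergence of $X_0$ and $\mc R(T)$.
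We may therefore smooth $X_0$, mollify $c$, and replace the result $\tilde c$ by $(1-\delta)\tilde c+\delta$.
So assume that the data are smooth, that $c>0$, and that $\Lambda<\pi/2$. Then $u(T,\cdot)<0$ on $X_0$.

Let $y=x(T,\sigma)\in Z_T$, and set $\nu:=(y-\Pi(y))/|y-\Pi(y)|$ and $n(t):=p(t,\sigma)/|p(t,\sigma)|$.
Then $x'=cn$, and $|n'|\le L$ by \eqref{adjoint}. The vectors $\nu$ and $n(0)$ are outer unit normals of $X_0$ at $\Pi(y)$ and at $\sigma$, so
\[\nu\cdot(y-\sigma)\ge|y-\Pi(y)|\ge n(0)\cdot(y-\Pi(y))\ge n(0)\cdot(y-\sigma).\]
Since $y-\sigma=\int_0^Tcn\,dt$, there is a time $t$ with $\nu\cdot n(t)\ge n(0)\cdot n(t)$. Therefore
\[\angle(\nu,n(T))\le\angle(\nu,n(t))+\angle(n(t),n(T))\le\angle(n(0),n(t))+\angle(n(t),n(T))\le\Lambda<\pi/2.\]
Thus $p\cdot\nu>0$ for all $p\in N(T,y)$. By Proposition \ref{characteristics}c), the restriction of $u(T,\cdot)$ to an outer normal ray of $X_0$
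is strictly increasing near each of its zeros. Hence $\mc R(T)$ meets every such ray in an initial segment.
These segments define a deformation retraction of $\mc R(T)$ onto $X_0$.
\end{proof}

\subsection{Velocity sets of bounded eccentricity}

If drift and anisotropy are admitted, a bound survives as long as the values of $F$ are not too thin.

\begin{theorem}\label{eccentric}
Let $d$ and the norm be arbitrary, and let $X_0=\{x_0\}$. Assume that there are $\kappa\ge2$ and an integrable function $r\ge0$ with $\rho:=\int_0^Tr>0$
such that every $F(t,x)$ contains a translate of $r(t)B$ and has diameter at most $\kappa r(t)$.
If $\Lambda\le1/(7\kappa)$, then $\mc R(T)$ is star-shaped with respect to a ball of radius $\rho/2$, and hence homeomorphic to $B$.
\end{theorem}
\begin{proof}
The map $(t,x)\mapsto\{v: v+r(t)B\subset F(t,x)\}$ has nonempty convex and compact values, is measurable in $t$ and upper semicontinuous in $x$,
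and grows at most linearly. By the standard existence theorem \cite[\S5]{Deimling}, there is a curve $m$ with $m(0)=x_0$ and $m'+rB\subset F(t,m)$.
Every solution $x$ of \eqref{odi} satisfies $|x'-m'|\le\kappa r+L|x-m|$, so that $\|x-m\|_\infty\le\kappa\rho e^\Lambda$.

Fix such a solution and $\mu\in(0,1]$, and define
\[y_b(t):=(1-\mu)x(t)+\mu m(t)+\mu b\int_0^tr,\qquad b\in B.\]
We must show that every $z$ with $|z-y_0(T)|\le\mu\rho/2$ belongs to $\mc R(T)$.
Let $D$ be the set of all $(\xi,b)\in C([0,T],\R^d)\times B$ with $\|\xi-y_0\|_\infty\le2\mu\rho$. For such a pair, convexity of $F(t,\xi)$ yields
\[\dist(y_b',F(t,\xi))\le L\big((1-\mu)|x-\xi|+\mu|m-\xi|\big)\le2\mu\rho(\kappa e^\Lambda+1)L=:\eta,\]
and $\int_0^T\eta\le\mu\rho/2$ by the assumption on $\Lambda$. Assign to $(\xi,b)$ the set of all $(\hat\xi,\hat b)$ with
\[\hat\xi(0)=x_0,\quad\hat\xi'\in F(t,\xi),\quad|\hat\xi'-y_b'|\le\eta,\quad\hat b=b+\frac{z-\hat\xi(T)}{\mu\rho}.\]
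Then $\|\hat\xi-y_0\|_\infty\le3\mu\rho/2$, and $\mu\rho\hat b=(z-y_0(T))+(y_b(T)-\hat\xi(T))$ shows that $\hat b\in B$.
We have thus defined a multivalued map from the closed convex set $D$ into itself with nonempty convex values.
The derivatives $\hat\xi'$ have a common integrable bound, so its range is relatively compact, and its graph is closed by weak compactness in $L^1$ and convexity.
By the Kakutani--Fan theorem it has a fixed point, and this is a solution of \eqref{odi} that ends at $z$.
\end{proof}

\section{Examples}

We show that the constants in Theorem \ref{main}a), b) and in Theorem \ref{isotropic} cannot be improved,
and that the order $1/\kappa$ in Theorem \ref{eccentric} is correct for $d\ge3$.

\subsection{Optimality for autonomous inclusions}

\begin{proposition}\label{sharp:autonomous}
For every norm on $\R^2$ and every $T>\ell/2$, there are a segment $X_0$ and $\epsilon>0$ such that the reachable set $\mc R(T)$ of the $1$-Lipschitz inclusion
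\begin{equation}\label{fan}
x'\in\max\{|x|-\epsilon,0\}\,B
\end{equation}
has a hole. In Euclidean $\R^d$ with $d\ge2$, the same holds for every $T>\pi/2$ with $X_0=B\cap\{x_d=0\}$.
\end{proposition}
\begin{proof}
Since the velocity $0$ is admissible, $\mc R(T)$ contains $X_0$ and the whole trace of every solution.
By Gronwall's lemma, a solution that meets $\epsilon B$ is constant. Hence no point of $\epsilon B\setminus X_0$ is reachable.

In the plane, let $X_0=[-1,1]\times\{0\}$. Lemma \ref{angle}b) provides $S<T$ and an arc $z:[-S,S]\to\R^2\setminus\{0\}$ with $|z'|\le|z|$
that runs from the positive to the negative half-axis with increasing argument. After scaling, both endpoints lie in $X_0$.
For small $\epsilon$ we have $(S/T)|z|\le|z|-\epsilon$ along the arc. Each half of the arc, traversed from its endpoint and slowed down by the factor $S/T$,
is then a solution of \eqref{fan}. The arc and its chord form a Jordan curve in $\mc R(T)$ that surrounds the upper half of $\epsilon B$.

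In the Euclidean case, the whole unit sphere is reached along meridians by the time $\pi/(2-2\epsilon)$, which is less than $T$ for small $\epsilon$.
\end{proof}

The angle in Theorem \ref{main}b) is optimal as well. Take $\epsilon=0$ and $T<\ell/2$ in the planar example.
Then $\mc R(T)$ is star-shaped about the origin. By Lemma \ref{angle}, it contains points in all directions at angular distance less than $T$ from the horizontal axis,
and in no direction at distance greater than $T$. Thus the origin is a boundary point, and no exterior sector at the origin has an angle larger than $\ell-2T$.

\subsection{Optimality for additive control}

The examples in \cite{Rieger} have the form $F=f+U$ with a set $U$ that does not depend on the state.
If time dependence is allowed, this structure does not delay the first hole.

\begin{proposition}\label{sharp:additive}
For every norm on $\R^2$ and all constants $L,T>0$ with $LT>\ell/2$, there are $C^\infty$ functions $f$ and $b$, with $f(t,\cdot)$ $L$-Lipschitz,
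such that the reachable set at time $T$ of
\[x'\in f(t,x)+[0,1]\,b(t),\quad x(0)=0,\]
has a hole.
\end{proposition}
\begin{proof}
We create a segment, bend it into a hook, and add a second segment that closes the hook.

\emph{The hook.} Fix $S$ with $\ell/2<S<\min\{LT,\ell\}$. By Lemma \ref{angle}, there are a smooth curve $z:[-S,S]\to\R^2\setminus\{0\}$ and smooth matrices $G(s)$
with $z'=Gz$ and $\|G\|\le1$ such that $\arg z$ increases strictly, by a total amount in $(\ell,2\ell)$.
Choose $e\neq0$ with
\[\arg z(-S)<\arg e<\arg e+\ell<\arg z(S).\]
For small $\delta>0$, let $\omega:[0,\infty)\to[-1,1]$ be smooth with $\omega=-1$ near $0$, $\omega=1$ on $[1,\infty)$,
$0\le r\omega'(r)\le\delta$, and $\omega'>0$ wherever $|\omega|<1$. Set
\[\gamma_t(r):=r\,z(t\omega(r)),\qquad t\in[0,S].\]
The derivative of $\log|\gamma_t(r)|_2$ with respect to $\log r$ is $1+O(\delta)$.
Hence $|\gamma_t(r)|_2=|x|_2$ defines a smooth function $r=r(t,x)$ for $x\ne0$ with $|x|_2|\nabla_x\log r|_2\le2$. The vector field
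\[f_0(t,x):=\omega(r)\,G(t\omega(r))\,x\]
is linear near the origin and therefore smooth. It satisfies $\|D_xf_0\|\le1+C\delta$, with $C$ independent of $\delta$, and $\partial_t\gamma_t(r)=f_0(t,\gamma_t(r))$.
Its flow thus carries the segment $[0,1]z(0)$ to $\Gamma:=\gamma_S([0,1])$. We fix $\delta$ with $(1+C\delta)S<LT$.

\emph{The hole.} The arc $\Gamma$ meets the line $\R e$ exactly in three points $0$, $ae$ and $-ke$, in this order.
We have $0<a<k$, because $|\gamma_S(r)|_2$ increases with $r$.
Let $\Gamma^+$ be the closed subarc from $ae$ to $-ke$. It lies in the half-plane $\{x\cdot Je\ge0\}$ and contains all points of $\Gamma$ with $x\cdot Je>0$.
The set
\[M:=\Gamma+[0,k]e\]
contains $\Gamma^+$, $[-k,0]e$ and $[0,k]e$, and hence the Jordan curve $\Gamma^+\cup[-k,a]e$.
For small $\eta>0$, this curve surrounds $y:=\frac a2e+\eta Je$.
The compact segment $[\frac a2-k,\frac a2]e$ is disjoint from $\Gamma^+$, so its translate $y-[0,k]e$ is disjoint from $\Gamma$ for small $\eta>0$.
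Thus $y\notin M$, and $M$ has a hole.

\emph{The inclusion.} The set $M$ is reached from the origin by using the right-hand sides $[0,1]z(0)$, $\{f_0\}$ and $[0,k]e$
for the times $1$, $S$ and $1$, respectively. The first and the last do not depend on the state and may be run arbitrarily fast.
Choose a smooth nondecreasing change of time from $[0,T]$ onto $[0,S+2]$ that rests for a short while at the two switching instants
and has speed at most $L/(1+C\delta)$ during the second stage. This yields the required $f$ and $b$.
\end{proof}

By \eqref{filippov}, the hole persists if a small ball is added to the right-hand side.

\begin{remark}
Proposition \ref{sharp:autonomous} uses a segment as initial set, and Proposition \ref{sharp:additive} uses time dependence.
We do not determine the optimal constant for planar inclusions that are autonomous and also start from a point.
For the Euclidean norm it lies between $\pi/2$ and $\pi$, because the reachable set of $x'\in[-1,1]Jx$, $x(0)=(1,0)$, at time $\pi$ is a circle.
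\end{remark}

\subsection{Failure in dimension three and higher}\label{failure}

One additional coordinate makes it possible to draw an arbitrary shape at a small scale, and hence with a small Lipschitz constant.

\begin{proposition}\label{arbitrary}
Let $d\ge3$, fix a norm on $\R^d$, and let $K\subset\R^{d-1}$ be a connected finite union of closed faces of the unit grid.
There is $C>0$ such that for all large $\kappa$, some inclusion with $X_0=\{0\}$ satisfies the eccentricity hypothesis of Theorem \ref{eccentric},
has $\Lambda\le C/\kappa$, and has a reachable set that is homotopy equivalent to $K$.
Moreover, without the eccentricity hypothesis, there are reachable sets from a point that have a hole and arbitrarily small $\Lambda$.
\end{proposition}
\begin{proof}
Let $Q:=[-1,1]^{d-1}$, and let $g:\R\to K$ be a Lipschitz curve that is constant on $(-\infty,0]$ and on $[1,\infty)$
and visits all points of $K\cap\frac14\Z^{d-1}$. Then $g(\R)+\frac14Q=K+\frac14Q$.
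This set is homotopy equivalent to $K$, as one sees by collapsing the intervals $[n-\frac14,n+\frac14]$, $n\in\Z$, in every coordinate.

Let $\epsilon\in(0,1)$ and $\delta:=\epsilon/8$, and use the right-hand sides
\[[-\delta,1+\delta]\times\delta Q,\qquad\{(0,\epsilon g(x_1))\},\qquad[-2-\delta,2+\delta]\times\delta Q\]
for one unit of time each. Then $\Lambda=O(\epsilon)$, and the eccentricity hypothesis holds with $\kappa=O(1/\epsilon)$, where $r=0$ in the second stage.
The reachable set is
\[\mc R(3)=\bigcup_{s\in[-\delta,1+\delta]}[s-2-\delta,s+2+\delta]\times\epsilon\big(g(s)+\tfrac14Q\big).\]
All intervals in the first factor contain $[-1,1]$. Contracting the first coordinate to zero therefore deforms $\mc R(3)$ onto $\{0\}\times\epsilon(K+\frac14Q)$,
which proves the first claim.

Now let $K$ be the boundary of $[0,1]^{d-1}$, which is connected because $d\ge3$. Append a unit time interval with $F(x)=\{0\}\times\epsilon|x_1|Q$.
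We still have $\Lambda=O(\epsilon)$. For $|x_1|\le1$, the section of $\mc R(4)$ at $x_1$ is $\epsilon(K+(\frac14+|x_1|)Q)$.
It has a hole exactly if $|x_1|<\frac14$, and these holes form a bounded component of the complement of $\mc R(4)$.
\end{proof}

A change of time as in Proposition \ref{sharp:additive} makes these examples Lipschitz in $t$ on bounded sets, with a constant $L$ for which $LT=O(\epsilon)$.
Together with Theorem \ref{main}, they show that the plane is the only space $\R^d$ with $d\ge2$
in which the Lipschitz constant alone guarantees contractible reachable sets for a positive time.

\end{document}
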